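# A Cube-Root Law for Assured ReLU Architectures for Control of Second-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a Rectified Linear Unit (ReLU) architecture can be if it must be able to meet every specification that a Lipschitz controller meets with robustness margin $\delta$, at a sampling period of order $\sqrt\delta$. For systems with two states, the architecture of Ferlez, Sun and Shoukry has order $\delta^{-1}$ local linear functions. Optimal uniform approximation of the controller brings the number of parameters down to order $\delta^{-1/2}$, and no further. We consider second-order, single-input systems with piecewise affine drift and sufficient control authority, and show that the optimal number of parameters in $[-1,1]$ is $\Theta(\delta^{-1/3})$. Both bounds rest on the fact that planar trajectories cannot cross. First, we show that in spite of this restriction, a closed loop can read order $W^3$ bits from a network with $W$ parameters, although the network alone can read only order $W^2$. Second, we use the same restriction to show that the closed loop can read no more.

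## I. Introduction

Ferlez, Sun and Shoukry [1] posed the problem of choosing a neural network architecture, before training, that is assured to contain a correct controller. They approximate an unknown Lipschitz controller uniformly, to accuracy of order $\sqrt\delta$, by a Two-Level Lattice network. In the plane this takes order $\delta^{-1}$ local linear functions. The sequel [2] obtains smaller architectures, but still interpolates on a grid. Very deep networks reach the same accuracy with $O(\delta^{-1/2})$ parameters [3], and rates of this kind have recently been applied to model predictive control [4]. No architecture can approximate all Lipschitz controllers to that accuracy with fewer [5]. However, a specification constrains only the closed loop, so this is not a lower bound for the problem of [1].

In this paper, we find the optimal size for a class of second-order systems that contains the linearization of the inverted pendulum in [1]. With weights and biases in $[-1,1]$, order $\delta^{-1/3}$ parameters are both sufficient and necessary. Allowing weights of polynomial magnitude can save at most a factor $O(\log^{2/3}(1/\delta))$.

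The upper bound stores the controller in the digits of a few weights, following the bit extraction method of [6], and lets the plant take part in reading them. Running time is known to substitute for size in recurrent networks [7], and piecewise constant vector fields can simulate Turing machines in three dimensions, though not in two [8]. In our setting the position is a clock, and the velocity is a single register on which only increasing maps can act. Removing a leading digit is not an increasing map. We get around this by a recursive conjugation, in the spirit of reversible computation [9], where each doubling of the running time exposes another block of digits. A similar tradeoff is familiar from parametric shortest paths [10].

For the lower bound, we factor the closed-loop flow into exponentially many increasing maps of an interval, and compose them by a circuit of logarithmic depth. We then replace the circuit by a rational function of the weights using Newman's theorem [11], as was done for threshold circuits and ReLU networks in [12], [13]. Finally, we count sign patterns as in [14], [15].

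## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the infinity norm, $t_+=\max\{t,0\}$, and
$$\operatorname{ramp}(t)=\min\{1,t_+\},\quad \operatorname{clip}(t;a)=\max\{-a,\min\{t,a\}\},\quad \operatorname{tri}(t)=\operatorname{dist}(t,2\mathbb Z).$$
The constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed problem data. They never depend on $\delta$, $\tau$, the controller or the architecture. Throughout, $\delta$ is sufficiently small.

### B. Dynamical Model

The state is $x=(s,y)\in\mathbb R^2$, and the system is
$$\dot s=y,\qquad \dot y=g(x)+\gamma u,\qquad u\in U=[-\bar u,\bar u],\tag{1}$$
where $g$ is continuous and piecewise affine with finitely many pieces, and $\gamma\ne0$. Every controllable planar linear system with one input has this form in suitable coordinates. Like any such function, $g$ is computed by a fixed ReLU network.

Let $\zeta_{x\Psi}$ be the solution of (1) from $x$ under a Lipschitz feedback $\Psi$. Fix a compact set $X$ with nonempty interior, and let $\operatorname{edge}_\delta(X)$ consist of the points of $X$ within $\delta$ of its boundary.

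**Definition 1 (Admissible Controller).** A controller $\Psi:\mathbb R^2\to U$ is *admissible* if it is $K_{\rm cont}$-Lipschitz and $\delta,\tau$ positively invariant in the sense of [1]. That is, $X$ and $X\setminus\operatorname{edge}_\delta(X)$ are forward invariant, and the time-$\tau$ map sends the first set into the second.

### C. ReLU Architectures

An architecture is a list of fully connected ReLU layers followed by an affine output layer. Its *size* $W$ is the number of weights and biases, which form a vector $\Theta\in\mathbb R^W$. We use two classical results.

**Theorem 1 (Newman [11]).** For $N\ge5$, some rational function of degree at most $N+1$ is within $3e^{-\sqrt N}$ of $|t|$ on $[-1,1]$.

**Theorem 2 (Warren [14]; see [15] for zero signs).** Any $S\geq 1$ real polynomials of degree at most $D\ge1$ in $W$ variables realize at most $(CDS)^W$ sign patterns in $\{-1,0,1\}^S$, where $C$ is absolute.

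## III. Problem Formulation

**Definition 2 (Assured Architecture).** A controller $\Upsilon$ *tracks* $\Psi$ if
$$\|\zeta_{x\Upsilon}(\tau)-\zeta_{x\Psi}(\tau)\|\le\delta\qquad\text{for all }x\in X.$$
For $B\ge1$, an architecture is *$B$-assured* if every admissible $\Psi$ is tracked by a $U$-valued network of that architecture with $\Theta\in[-B,B]^W$.

Apart from the bound $B$, this is Problem 1 of [1]. Here we read robust satisfaction as it is used in Remark 1 and Lemma 2 there: the specification simulates the $\delta$-perturbed sampled system of $\Psi$. The transitions of a tracking controller are among those of that perturbed system, so the controller meets every such specification. Conversely, the perturbed system is itself a specification, and to meet it is to track $\Psi$.

The largest sampling period allowed by [1, Theorem 2] has order $\sqrt\delta$. Accordingly, we fix $\kappa\ge1$ and assume
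$$\sqrt\delta/\kappa\le\tau\le\kappa\sqrt\delta.$$

**Problem 1.** Find the least size of a $B$-assured architecture as $\delta\to0$.

## IV. Optimal ReLU Architectures for Second-Order Systems

**Theorem 3 (Cube-Root Law).** There is a constant $\bar u_0=\bar u_0(g,\gamma,X,K_{\rm cont})$ such that the following hold whenever $\bar u\ge\bar u_0$.

1. There is a $1$-assured architecture of size at most $C\delta^{-1/3}$.
2. For each $K_0$ there is a $K_1=K_1(g,\gamma,X,K_0)$ with the following property. If $K_{\rm cont}\ge K_1$ and some admissible controller is $K_0$-Lipschitz, then every $B$-assured architecture has size
$$W\ge c\,\delta^{-1/3}(\log 2B)^{-2/3},$$
where $c$ does not depend on $B$.

**Remark 1.** The hypotheses of part 2 ensure that there are enough admissible controllers. Section IX gives an example that satisfies them.

**Proof Sketch.** Part 1 follows from Steps 1 and 2, and part 2 from Steps 3 and 4.

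- **Step 1.** A network of size $O(n)$ can generate a scalar flow that reads any one of $n^3$ stored signs.
- **Step 2.** Reading signs from a table of length $O(1/\delta)$ suffices to track an admissible controller.
- **Step 3.** An assured architecture realizes all sign patterns on order $1/\delta$ trajectories, and each trajectory is given by a chain of $L$ simple maps.
- **Step 4.** Such chains realize only $\exp(O(W\log^2L))$ patterns.

## V. Proof of Theorem 3, Step 1: Reading Digits with Increasing Maps

Let $\varepsilon=2^{-m}$ be small, and let $n$ be an even integer of order $\varepsilon^{-2/3}$.

We describe networks as programs. An *instruction* assigns to a variable either a positive part or an affine combination of variables with coefficients in $[-1,1]$. One layer can execute one instruction if each variable $t$ is carried as $t_+-(-t)_+$. Minima, maxima, Boolean gates and doublings each cost $O(1)$ instructions.

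A *short routine* has $m^{O(1)}$ instructions, and a *long routine* has $O(n)$ instructions on $O(1)$ variables. A bounded number of routines that exchange $O(1)$ numbers form a network of size $O(n)$ with parameters in $[-1,1]$.

On arguments bounded by a fixed power of $1/\varepsilon$, short routines compute:

- $\operatorname{tri}(t)$, by repeated folding;
- $t^2$ to within any fixed power of $\varepsilon$, by the tent-map series of [5];
- $\lfloor t\rfloor$ and its binary digits whenever $t-\lfloor t\rfloor\le0.99$, by comparing with powers of two using ramps of slope $100$;
- any polynomial-time function of $O(m)$ exact bits.

Now take signs $d_1,\dots,d_{n^2}\in\{\pm1\}$ and call $\omega=\sum_i d_i16^{-i}$ their *word*. To read the sign in position $p$, put
$$\nu_l=\min\{nl,\,p-1\},\qquad b_l=16^{-\nu_l},\qquad 0\le l\le n.$$

Define $\operatorname{saw}_b(z)$ as follows. Start from $t=|z+b/4|$, replace $t$ by $\min\{t,2^ib-t\}$ for $i=4n,\dots,0$, and return $t-b/4$. This long routine is positively homogeneous in $(z,b)$, is $1$-Lipschitz in $z$, and is bounded in modulus by $|z|+b/2$. If $|z+b/4|\le16^nb$, the folds compute the distance from $z+b/4$ to $b\mathbb Z$. Hence
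$$\operatorname{saw}_b(z)=z-a\quad\text{if }a\in b\mathbb Z,\ \ |a|\le16^nb/2,\ \ |z-a|\le b/4.\tag{2}$$

Let $V_0(z)=2\omega-z$ and $V_l=-\operatorname{saw}_{b_l}$ for $l\ge1$. Let $A_l$ be the time-$\ln2$ map of $\dot z=V_l(z)$, and define the increasing homeomorphisms
$$F_0=A_0,\qquad F_l=F_{l-1}^{-1}\circ A_l\circ F_{l-1}.\tag{3}$$

**Lemma 1.** We have $F_n(0)=\sum_{i\ge p}d_i16^{-i}$. This number has sign $d_p$ and modulus at least $\frac{14}{15}16^{-n^2}$. The path of $0$ through the flows in (3) stays in $[-1/2,1/2]$.

*Proof.* Put $t_l=(-1)^l\sum_{i>\nu_l}d_i16^{-i}$, so that $|t_l|\le b_l/15$. We claim that
$$F_l(z)=z/2+t_l\qquad\text{for }|z|\le b_l/4,$$
along a path in $[-1/2,1/2]$. This is immediate for $l=0$.

For $l\ge1$, let $a=t_{l-1}+t_l$. Then $a\in b_l\mathbb Z$ and $|a|\le b_{l-1}/15\le16^nb_l/15$. If $|z|\le b_l/4$, the induction hypothesis gives
$$|F_{l-1}(z)-a|=|z/2-t_l|<b_l/4.$$
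By (2), $A_l$ halves this displacement, so
$$A_l(F_{l-1}(z))=t_{l-1}+\tfrac12(z/2+t_l)=F_{l-1}(z/2+t_l).$$
The last equality uses $|z/2+t_l|\le b_{l-1}/4$. Applying $F_{l-1}^{-1}$ gives the formula. The path consists of two paths covered by the induction hypothesis and a segment within $b_l/4$ of $a$, so the claim follows. Finally, $n$ is even and $\nu_n=p-1$. ∎

Unrolled, (3) is a sequence of $2^{n+1}-1$ flows of fields $\pm V_l$. Let $V(\xi,\cdot)$ be the $i$-th of these fields when $|\xi-i|<1/2$, and zero otherwise. Then $F_n$ is the solution map of $dz/d\xi=(\ln2)V(\xi,z)$ over $[0,2^{n+1}]$. Put $r=\exp(-8^n)$.

**Proposition 1.** Given $n$ words, a bounded number of routines can do the following. The input is the index of a word, a position $p$, a real $\xi$ and a number $\hat z\in[-r,r]$. The output has modulus at most $2r$, and it equals $rV(\xi,\hat z/r)$ unless $\xi$ is within $2r$ of $\mathbb Z+\frac12$.

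The proofs of all propositions appear in the Appendix.

## VI. Proof of Theorem 3, Step 2: Tracking a Controller

Let $\Psi$ be admissible, and write $\psi=g+\gamma\Psi$ for its acceleration. Choose an integer $R$ such that $X$ lies in the interior of $\Omega=[-R,R]^2$.

A trajectory of $\Psi$ stays in $X$ for unit time, so $|\psi|\le2R$ somewhere in $X$. Hence there is an integer $M\ge1$, independent of $\Psi$ and $\bar u$, such that $\psi$ is $M/4$-Lipschitz and $|\psi|\le3M/4$ on $\Omega'=[-R-2,R+2)^2$. We will design an acceleration $w$ with $|w|\le10M$, so we set
$$\bar u_0=(10M+\max_\Omega|g|)/|\gamma|.$$

**Proposition 2.** One can assign two signs to each half-open dyadic square in $\Omega'$ of side $2^{-l}$, $1\le l\le m$, so that
$$\Big|\psi(x)/M-\sum_{l=1}^m2^{-l}e_l(x)\Big|\le\varepsilon\qquad\text{on }\Omega'.$$
Here $e_l(x)$ is the mean of the two signs of the level-$l$ square containing $x$.

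There are $O(\varepsilon^{-2})$ signs in all. We choose $n$ so that they fit into $n$ words.

**Lemma 2.** Let $\Delta=\varepsilon^6$. A bounded number of routines compute a function $w^+$ with $|w^+|\le10M$ and the following property. Every solution of $\dot s=y$, $\dot y=w^+$ from a point $x_0\in\Omega$ with $y_0\ge\varepsilon$ satisfies
$$|y(\Delta)-y_0-\Delta\psi(x_0)|\le C\varepsilon\Delta.$$

*Proof.* We arrange the upper half-plane as a Galton board, in which each pin deflects the state according to a stored sign.

Put $P=\varepsilon^{10}$, $q=s/P$ and $E=y^2/(2MP)$. For $y>0$, solutions obey $dE/dq=w^+/M$. *Round* $k$ is the interval $k\le q\le k+1$, and its *pins* are the integers $j\equiv k\pmod2$. Only heights $\varepsilon/2\le y\le R+1$ will occur.

Let $\bar y_j$ be $\sqrt{2MPj}$ truncated to $O(m)$ binary digits, so that its $E$-value is within $0.01$ of $j$. If $q-k\in[0,0.99]$ and $|E-j|\le0.9$, short routines compute $k$, $j$ and $\bar y_j$ exactly. Indeed, $j=k+2\lfloor(\hat E-k+1)/2\rfloor$ for any $\hat E$ within $0.01$ of $E$. They also compute the location of a stored sign $d(k,j)$, which we specify below.

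Let $\chi_1,\chi_2,\chi_3$ be $1$-periodic trapezoids in $q$, obtained from $\operatorname{tri}$. They equal $1$ on $[0.1,0.3]$, $[0.4,0.6]$ and $[0.7,0.9]$ respectively, and vanish at distance $0.01$ or more from those intervals. Let $v$ be the output of Proposition 1 for the sign $d(k,j)$, with
$$\xi=2^{n+4}(q-k-0.4),\qquad\hat z=\operatorname{clip}(y-\bar y_j;r).$$
With $\Lambda=16^n$, define
$$w^+=-\operatorname{clip}\big(\Lambda(y-\bar y_j);10M\chi_1\big)+\operatorname{clip}\Big(\frac{2^{n+4}\ln2}{P}\,\bar y_jv;\chi_2\Big)+\operatorname{clip}\big(\Lambda(y-\bar y_j);3M\chi_3\big).$$
The product $\bar y_jv$ is computed exactly from the bits $\beta$ of $\bar y_j$, since $\beta v=\operatorname{clip}(v;\beta)$.

Call a solution *guided* if it starts some round $k$ with $|E-j|\le0.9$ for a pin $j$. It then passes through three phases.

*i) Capture.* The first term never increases $|y-\bar y_j|$. Where $\chi_1=1$, it moves $E$ at speed $10$ until $|y-\bar y_j|\le10M/\Lambda$, which takes less than $0.1$ units of $q$. After that the distance decays at rate at least $c\Lambda P$. Since $\Lambda P/8^n\to\infty$, the phase ends with $|y-\bar y_j|\le r^2$.

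*ii) Reading.* Put $z=(y-\bar y_j)/r$, so initially $|z|\le r$. While $|z|\le1$, Proposition 1 gives
$$dz/d\xi=(\bar y_j/y)(\ln2)V(\xi,z),\qquad\bar y_j/y=1+O(r/\varepsilon),$$
except on a set of $\xi$ of measure $O(2^nr)$, where the derivative is bounded. By Grönwall's inequality, $z$ differs from the path in Lemma 1 by at most
$$C2^n(r/\varepsilon)\exp(2^{n+1})<\tfrac14\,16^{-n^2}.$$
So $|z|\le1$ persists, and the phase ends with $y-\bar y_j$ of sign $d(k,j)$ and of modulus between $r^2$ and $r$.

*iii) Release.* Where $\chi_3=1$, the distance grows at rate at least $c\Lambda P$, so the third term saturates within $0.1$ units of $q$. Hence $E$ moves in the direction $d(k,j)$ by an amount between $0.3$ and $0.66$.

Thus $|E-j|\le0.9$ throughout the round, and the solution starts the next round within $0.9$ of the pin $j+d(k,j)$.

We now choose the signs. Write $k=2(a/\varepsilon+i)+\beta$ with $a\in\mathbb Z$, $0\le i<1/\varepsilon$ and $\beta\in\{0,1\}$. The rounds with a common value of $a$ form a *block*. Let $2^{l-1}$ be the largest power of two dividing $i$, with $l=1$ if $i=0$. Then $d(k,j)$ is sign number $\beta$ of the level-$l$ square containing
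$$\hat x=(kP,\bar y_j)+\varepsilon^2\,(a\bmod\varepsilon^{-1})\,(1,1).$$

Consider a guided solution that stays within $O(\varepsilon^6)$ of $x_0$. Among $1/\varepsilon$ consecutive blocks, the shift runs through all multiples of $\varepsilon^2$ in $[0,\varepsilon)$. So in all but two of these blocks, $\hat x$ stays in a single level-$m$ square. In such a block, each sign of level $l$ is read $2^{-l}/\varepsilon$ times, apart from the two rounds with $i=0$. By Proposition 2, the mean of $d(k,j)$ over the $1/\varepsilon$ blocks is therefore $\psi(x_0)/M+O(\varepsilon)$.

These blocks have total $s$-length $2\varepsilon^8$. Hence over any $s$-length $\ell$ with $\varepsilon^7/4\le\ell\le C\varepsilon^6$, a guided solution changes $y^2/2$ by
$$(\psi(x_0)+O(\varepsilon))\,\ell.\tag{4}$$

The solution from $x_0$ need not be guided. But at the start of its first full round, it lies between two guided solutions that start at adjacent pins. Solutions of $dy/ds=w^+/y$ cannot cross, so it also satisfies (4), with an additional error $O(P)=O(\varepsilon\ell)$. During $[0,\Delta]$ we have $y=y_0(1+O(\varepsilon^5))$, and so $\ell=y_0\Delta(1+O(\varepsilon^5))$. Dividing (4) by $(y(\Delta)+y_0)/2$ proves the lemma. ∎

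The symmetry $(s,y,w)\mapsto-(s,y,w)$ gives a corresponding $w^-$ for $y_0\le-\varepsilon$. Near $y=0$ the clock stops, but there a function of one variable suffices.

**Proposition 3.** A bounded number of routines compute a function $w^0$ with $|w^0|\le M$ and $|w^0(s)-\psi(s,0)|\le C\varepsilon$ for $|s|\le R$.

*Proof of Theorem 3, part 1.* We switch between the three functions along a corrugated boundary, on which solutions cannot linger. Put
$$H_\pm=\pm y/\varepsilon-2-\operatorname{tri}(s/\varepsilon^4),\qquad\lambda_\pm=\operatorname{ramp}(H_\pm/\varepsilon),$$
$$w=\operatorname{clip}(w^+;10M\lambda_+)+\operatorname{clip}(w^-;10M\lambda_-)+\operatorname{clip}\big(w^0;M(1-\lambda_+-\lambda_-)\big).$$
Let $\Upsilon=\operatorname{clip}((w-g)/\gamma;\bar u_0)$. This network has size $O(n)$, and only its stored words depend on $\Psi$. Its solutions from $X$ stay in $\Omega$ up to time $\tau$ and satisfy $\dot y=w$. We will choose $\varepsilon$ of order $\sqrt\delta$, so that $\tau\ge\varepsilon^2$.

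Cut $[0,\tau]$ into intervals of length at most $\varepsilon^2$, using $O(\tau/\varepsilon^2)$ of them. If $|H_\pm|\le2\varepsilon$ somewhere in such an interval, then $\varepsilon\le|y|\le4\varepsilon$ throughout it. The interval then splits into $O(1/\varepsilon)$ parts on which $H_\pm$ is monotone with $|\dot H_\pm|\ge\varepsilon^{-3}/2$. So $|H_\pm|\le2\varepsilon$ for time $O(\varepsilon^3)$ in that interval, and for time $O(\varepsilon\tau)$ in all.

Next, cut $[0,\tau]$ into intervals of length $\Delta$ and one shorter remainder. On each of them $H_\pm$ varies by $O(\varepsilon^2)$. So, outside intervals of total length $O(\varepsilon\tau)$, one of two cases holds throughout the interval:

- $\lambda_+=1$ or $\lambda_-=1$, and Lemma 2 applies;
- $\lambda_+=\lambda_-=0$, so that $|y|\le3\varepsilon$ and $w=w^0=\psi+O(\varepsilon)$.

Therefore $\big|\int_0^t(w-\psi)(\zeta_{x\Upsilon}(t'))\,dt'\big|\le C\varepsilon\tau$ for all $t\le\tau$. Grönwall's inequality for the field $(y,\psi)$ gives
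$$\|\zeta_{x\Upsilon}(\tau)-\zeta_{x\Psi}(\tau)\|\le C'\varepsilon\tau.$$
Take $\varepsilon$ to be the largest power of two not exceeding $\delta/(C'\tau)$. Then $\Upsilon$ tracks $\Psi$, and $n=O(\delta^{-1/3})$. ∎

## VII. Proof of Theorem 3, Step 3: Factoring the Closed Loop

Assume the hypotheses of part 2, and fix a $B$-assured architecture of size $W$. Let $w_\Theta$ be the closed-loop acceleration. Pick an interior point of $X$ with velocity $y_*\ne0$, and divide $s$, $y$ and $w_\Theta$ by $y_*$. Near that point, solutions satisfy
$$dy/ds=w_\Theta(s,y)/y,\qquad y\text{ close to }1.\tag{5}$$

**Proposition 4.** There are $J$ points $(s_j,y_j)$ and abscissas $s_j'>s_j$, where $c/\delta\le J\le C/\delta$, with the following property. For each $\sigma\in\{\pm1\}^J$ there is a $\Theta_\sigma\in[-B,B]^W$ such that, for all $j$, the solution of (5) from $(s_j,y_j)$ stays in $|y-1|<0.01$ up to $s_j'$, and its final value $Y_j$ satisfies
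$$\sigma_j(Y_j-y_j)\ge c\delta.$$

**Definition 3 (Simple Map).** An increasing homeomorphism $f$ of $I=[0,2]$ is *simple* if its graph consists of at most five arcs $(h_-(t),h_+(t))$, $t\in[0,1]$, on each of which
$$h_\pm'=T\,G_\pm.$$
Here $T$ is a real affine function that has modulus at most $1$ and does not change sign on $[0,1]$. The functions $G_\pm$ are holomorphic in $|t|<3$ and satisfy $|G_\pm-1|\le0.1$ there.

A simple map is $2$-Lipschitz, and its inverse is simple.

**Lemma 3.** There is an integer $L\ge\delta^{-2}$ with $\log L=O(W\log2B+\log(1/\delta))$ for which the following holds. Put $D=L^3$ and $\eta=2^{-D}$. The vectors $\Theta_\sigma$ fall into $L^{O(W)}$ classes such that, within one class and for each $j$:

1. $Y_j=f_L\circ\dots\circ f_1(y_j)$, where the $f_i$ are simple maps depending on $\Theta$, with a fixed indexing of their arcs;
2. for each arc, the sign of $T$ and the order of the numbers $|T(0)|,|T(1)|,\eta$ are fixed;
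3. for each arc, each $t\in[0,1]$ and each $N\ge1$, the numbers $h_\pm(t)$ are within $2^{-N}$ of fixed rational functions of $\Theta$ of degree $(LN)^{O(1)}$.

*Proof.* Consider every activation pattern of the network, including the neurons of $g$. For a fixed pattern, all preactivations and the output $w_\Theta$ are affine in $(s,y)$. Their coefficients are polynomials in $\Theta$ of degree at most $W$, with values bounded by $C(2B)^W$.

The *candidate lines* are the zero lines of these preactivations, together with $y=1\pm0.01$. The *candidate fields* are these outputs. Choose $L_0\ge\delta^{-2}$ that bounds the number of candidates and the moduli of their coefficients, with $\log L_0=O(W\log2B+\log(1/\delta))$.

Cut the relevant bounded range of $s$ into slabs at the following abscissas:

- all $s_j$ and $s_j'$, and a grid of spacing $L_0^{-3}$;
- all vertical candidate lines, and all crossings of two candidate lines;
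- all isolated tangencies between a candidate line and a candidate field $A$.

Tangency along a line of slope $\alpha$ means $A=\alpha y$, which is an affine equation. So every cut is a rational function of $\Theta$ of degree $O(W)$.

In one slab, the distinct candidate lines in the band $|y-1|<0.01$ are ordered as $\ell_1<\dots<\ell_k$. They divide the band into trapezoids, on which $w_\Theta$ equals affine functions $A_0,\dots,A_k$. Each line can be crossed in at most one direction.

For $a\le b$, consider the field made of $A_a,\dots,A_b$, with $A_a$ continued downward and $A_b$ continued upward. Let $\varphi_{a,b}$ be its solution map across the slab. If $\ell_i$ cannot be crossed downward, then
$$\varphi_{i-1,k}=\varphi_{i,k}\circ\varphi_{i,i}^{-1}\circ\varphi_{i-1,i}.\tag{6}$$
To see this, note that all four fields agree on $\ell_i$. So for each of them, the upper side is forward invariant and the lower side is backward invariant. There are three cases.

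- A solution starts above $\ell_i$. Then the two right-hand factors cancel.
- It stays below $\ell_i$. Then the two left-hand factors cancel.
- It meets $\ell_i$. Then $\varphi_{i,i}^{-1}\circ\varphi_{i-1,i}$ returns the initial value of the $A_i$-solution through the meeting point. The flow defining $\varphi_{i,k}$ follows that solution to the meeting point, and follows the true solution afterwards.

If $\ell_i$ cannot be crossed upward, time reversal gives (6) with the factors in the opposite order. By induction, $\varphi_{0,k}$ is a composition of at most $2k+1$ maps of the forms $\varphi_{i-1,i}$ and $\varphi_{i,i}^{\pm1}$.

Each factor moves points by $O(L_0^{-2})$, so all intermediate values of interest lie in $[0.9,1.1]$. Keep each factor on this interval, and extend it affinely on both sides so that it fixes $0$ and $2$.

We check that these maps are simple. Rescale the slab to $t\in[0,1]$. The equation of one affine piece becomes
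$$dy/dt=(\alpha_0+\alpha_1t+\alpha_2y)/y,\qquad\alpha_i=O(L_0^{-2}).$$
Its solution map $\Phi(t_1;t_0,y,\alpha)$ is holomorphic and bounded for $|t_0|,|t_1|<4$, $|y-1|<0.8$ and $|\alpha_i|<10^{-4}$. For our coefficients, $\partial_y\Phi=1+O(L_0^{-2})$. The two affine ends, and the at most two arcs of solutions that miss the line, therefore satisfy Definition 3 with constant $T\ge0.08$.

For the remaining arc, write the line as $y=\ell(t)$. Let $h_-(t)$ and $h_+(t)$ be the initial and final values of the solution that meets it at time $t$. Differentiating gives $h_\pm'=TG_\pm$, where
$$T(t)=\frac{\ell(t)\ell'-\alpha_0-\alpha_1t-\alpha_2\ell(t)}{\ell(0)},\qquad G_\pm(t)=\frac{\ell(0)}{\ell(t)}\,\partial_y\Phi_\pm,$$
and $\Phi_-$, $\Phi_+$ are the backward and forward solution maps of the two pieces from $(t,\ell(t))$. The function $T$ is the same for both pieces, because they agree on the line. It does not change sign, by the choice of the slabs. Since $|\ell'|\le0.02$, the bounds of Definition 3 hold.

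There are $L_0^{O(1)}$ factors in total. Let $L$ be a fixed power of $L_0$ exceeding this number, and pad the chains with identities.

The orders of the cuts and lines, the pattern active in each trapezoid, and the data in item 2 are all determined by the signs of $L^{O(1)}$ polynomials in $\Theta$ of degree $O(W)$. Theorem 2 therefore gives $L^{O(W)}$ classes. Within a class, each $h_\pm(t)$ is obtained from fixed rational functions of $\Theta$ by $O(1)$ evaluations of $\Phi$, well inside its polydisc. Replacing $\Phi$ by its Taylor polynomial of degree $O(N)$ proves item 3. ∎

## VIII. Proof of Theorem 3, Step 4: Counting Closed Loops

Fix one class and one index $j$. Evaluating the chain from left to right would give a degree exponential in $L$. We avoid this by showing that every subchain is close to a piecewise polynomial with only $L^{O(1)}$ pieces.

Orient each arc so that $|T|$ is nondecreasing. If $|T(1)|\le\eta$, call the whole arc a *short piece*. Otherwise, cut it at $t_i=(1-L^{-2})^i$, $i=0,1,\dots$, stopping at the first $t_i\le\eta$. The last piece is again called short, and the others are called *flat*. Both projections of a short piece have length at most $2\eta$.

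The *mesh* $\mathcal M(f)$ of a simple map is the list of abscissas of the endpoints of its pieces. For compositions, put
$$\mathcal M(F_2\circ F_1)=\mathcal M(F_1)\cup F_1^{-1}(\mathcal M(F_2)),\tag{7}$$
keeping repetitions. Since the maps are injective, the lengths of these lists add. So every mesh has $L^{O(1)}$ entries.

**Lemma 4.** Let $F$ be a composition of consecutive maps of the chain, or the inverse of one. Between adjacent points of $\mathcal M(F)$, the map $F$ is within $C2^L\eta$ of a polynomial of degree at most $D$.

*Proof.* Consider a flat piece $[t_{i+1},t_i]$ of a simple map $f$. On the complex disc $|t-t_i|\le t_i/10$ we have $|T(t)-T(t_i)|\le|T(t_i)|/10$, and hence
$$|h_\pm'(t)/T(t_i)-1|\le1/4.$$
So $h_-$ is injective on this disc, and its image contains the disc of radius $\frac3{40}t_i|T(t_i)|$ about $h_-(t_i)$. The projection of the piece has length at most $\frac54t_i|T(t_i)|L^{-2}$. Thus $f=h_+\circ h_-^{-1}$ extends holomorphically to a disc $cL^2$ times as large as this projection, with $1/2\le|f'|\le2$.

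Let $\Gamma$ be a subinterval of the projection, and let $y\in\Gamma$. Cauchy's estimate gives $f'=f'(y)(1+O(L^{-2}))$ within distance $4|\Gamma|$ of $y$. So for $\rho\le4$, the map $f$ sends the disc of radius $\rho|\Gamma|$ about $y$ into the disc of radius $\rho(1+CL^{-2})|f(\Gamma)|$ about $f(y)$.

Now let $\Gamma$ be a gap of $\mathcal M(F)$. Each of its successive images lies under a single piece. If one of these pieces is short, then $F$ varies by at most $2^{L+1}\eta$ on $\Gamma$. Otherwise, apply the preceding inclusion at most $L$ times, starting from $\rho=2$. It follows that $F$ is holomorphic and bounded by $C$ on the disc of radius $2|\Gamma|$ about the midpoint of $\Gamma$. Its Taylor polynomial of degree $D$ then has error at most $C4^{-D}$ on $\Gamma$. ∎

**Definition 4 (Tame Circuit).** A circuit is *tame* if it has the following properties.

- Its inputs are rational functions of $\Theta$ of degree $L^{O(1)}$.
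- Its gates are affine combinations, products, reciprocals and absolute values, with $L^{O(1)}$ wires in total.
- Its coefficients, and the values of its inputs and gates on our class, are bounded by $\exp(L^{O(1)})$.

**Lemma 5.** A tame circuit of depth $O(\log L)$ computes $Y_j$ to within $1/L$ throughout the class.

*Proof.* A *table of error $e$* for $F$ is a list of $L^{O(1)}$ numbers. It contains the mesh of $F$ to within $e$, and a fixed formula of constant depth and size $L^{O(1)}$ computes $F(y)$ from it to within $e$, for any $y\in I$. Approximate mesh points and approximate values of $F$ are always clamped to $I$. We build tables for subchains and their inverses along a balanced binary tree.

*Simple maps.* Let $\pi_{[a,b]}(y)$ be the point of $[a,b]$ nearest to $y$. Summing over the projections of the pieces, we have
$$f(y)=\sum_{[a,b]}\big(f(\pi_{[a,b]}(y))-f(a)\big).\tag{8}$$
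Omit the short pieces. On a flat piece, replace $f$ by the polynomial through the points $(h_-(t),h_+(t))$ at $D+1$ equally spaced values of $t$. The holomorphic extension in Lemma 4 bounds the interpolation error by $C\eta$.

Since $|T(t)|\ge t|T(1)|$, the nodes are at least $\eta^4$ apart. So the Lagrange formula is tame, and it suffices to supply its data by Lemma 3 with $N=L^{O(1)}$. This gives tables of error $L^{O(1)}\eta$ for $f$ and, symmetrically, for $f^{-1}$.

*Sorting.* Numbers $a_1,\dots,a_N$ can be sorted to within $\eta$ in constant depth. To find the $k$-th smallest, average the $a_i$ with weights
$$\operatorname{ramp}(N_i^--k+1)\operatorname{ramp}(N_i^+-N+k),\qquad N_i^\pm=\sum_{i'}\operatorname{ramp}\big(1\pm(a_{i'}-a_i)/\eta\big).$$
The $k$-th smallest entry has weight $1$, and every entry with positive weight is within $\eta$ of it.

*Composition.* Suppose that $F_1$, $F_2$ and their inverses have tables of error $e$, and let $F=F_2\circ F_1$. All subchains and their inverses are $2^L$-Lipschitz. So in constant depth we can evaluate $F$, and compute the mesh (7), with error at most $2^{L+1}e$.

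After sorting, we have numbers $a_k$ within $e'=2^{L+1}e+\eta$ of the true sorted mesh points $\mu_k$. Let $P_k$ interpolate the computed values of $u\mapsto F(a_k+u(a_{k+1}-a_k))$ at the $D+1$ Chebyshev nodes of $[0,1]$. Their Lebesgue constant is $O(D)$, so Lemma 4 gives
$$\big|P_k(u)-F(\mu_k+u(\mu_{k+1}-\mu_k))\big|\le CD4^L(e+\eta),\qquad 0\le u\le1.$$

The new table consists of the $a_k$ and the coefficients of the $P_k$. It is evaluated by
$$\sum_k\big(P_k(u_k)-P_k(0)\big),\qquad u_k=\operatorname{ramp}\Big(\frac{y-a_k}{|a_{k+1}-a_k|+\eta}\Big).$$
The point $\mu_k+u_k(\mu_{k+1}-\mu_k)$ is within $Ce'$ of $\pi_{[\mu_k,\mu_{k+1}]}(y)$. Comparing with (8) for $F$, the new error is at most
$$L^{O(1)}4^L(e+\eta)\le8^L(e+\eta).$$
The inverse is treated in the same way.

The evaluation formula does not refer to earlier tables, so each level of the tree adds constant depth and $L^{O(1)}$ wires. After $\lceil\log_2L\rceil$ levels, the error is $2^{O(L\log L)}2^{-L^3}<1/L$. ∎

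*Proof of Theorem 3, part 2.* In a tame circuit, one layer amplifies sufficiently small errors by at most $\exp(L^{O(1)})$. By Theorem 1, we may therefore replace every absolute value in Lemma 5 by a rational function of degree $L^{O(1)}$, while changing the output by at most $1/L$.

Each layer now multiplies degrees by at most $L^{O(1)}$. So $Y_j$ is within $2/L$ of a rational function of $\Theta$ of degree $L^{O(\log L)}$. Since $2/L\le2\delta^2<c\delta$, Proposition 4 shows that this function minus $y_j$ has sign $\sigma_j$ at every $\Theta_\sigma$ in the class.

Apply Theorem 2 to the products of the numerators and denominators of these $J$ functions, and sum over the classes. We obtain $2^J\le L^{O(W\log L)}$, and hence
$$1/\delta\le CW\big(W\log2B+\log(1/\delta)\big)^2.$$
For small $\delta$ this is impossible if $W\log2B\le\log(1/\delta)$. Therefore $1/\delta\le CW^3\log^2 2B$. ∎

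## IX. Example and Scope

With the parameters of [1], the inverted pendulum linearized at its upright position is
$$\dot s=y,\qquad\dot y=19.6s-16y+4u.$$
Let $|x|_*^2=s^2+sy+y^2$ and $X=\{|x|_*\le1\}$. Take the feedback that makes $\dot y=-s-y$, saturated outside $X$. Its linear flow $e^{At}$ multiplies $|x|_*$ by $e^{-t/2}$.

Since $\delta/\tau\to0$, the time-$\tau$ map sends $X$ into $X\setminus\operatorname{edge}_\delta(X)$. The latter set is invariant, because $e^{At}x+v=e^{At}(x+v)+O(\delta t)$ for $\|v\|\le\delta$ and $t\le1$. Thus, for $K_{\rm cont}$ and $\bar u$ large enough, both parts of Theorem 3 apply. The sizes compare as follows.

| Method | Order of size |
|---|---|
| Two-Level Lattice architecture [1], in local linear functions | $\delta^{-1}$ |
| Optimal uniform approximation of the controller [3], [5] | $\delta^{-1/2}$ |
| Optimal $1$-assured architecture (Theorem 3) | $\delta^{-1/3}$ |

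Like the problem in [1], Theorem 3 concerns only the existence of weights. Our construction uses weights of very high precision, and it cancels the drift exactly. The theorem does not cover the pendulum with its trigonometric terms, and its lower bound does not cover weights of unrestricted magnitude. We leave both cases open.

## References

[1] J. Ferlez, X. Sun, and Y. Shoukry, "Two-level lattice neural network architectures for control of nonlinear systems," arXiv:2004.09628, 2020.

[2] J. Ferlez and Y. Shoukry, "Assured neural network architectures for control and identification of nonlinear systems," arXiv:2109.10298, 2021.

[3] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[4] X. Li and K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764, 2026.

[5] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

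[6] P. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[7] V. Abadie, C. Hutter, and H. Bölcskei, "Recurrent neural networks approximate continuous functions," arXiv:2606.20325, 2026.

[8] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, vol. 138, 1995.

[9] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Develop.*, vol. 17, 1973.

[10] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[12] R. Paturi and M. Saks, "Approximating threshold circuits by rational functions," *Inform. and Comput.*, vol. 112, 1994.

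[13] M. Telgarsky, "Neural networks and rational functions," *ICML*, 2017.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[15] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[16] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

## Appendix

### A. Proof of Proposition 1

The scaled word with index $a$ is
$$r\omega=\sum_{i=1}^n\operatorname{clip}\big(r\omega_i;(1-|a-i|)_+\big),$$
which is a long routine. A short routine computes $r16^{-(p-1)}$, by multiplying $r$ by $16^{-2^i}$ whenever bit $i$ of $p-1$ is set.

Fold the clock by setting $\xi_n=\xi$ and $\xi_{l-1}=2^l-|\xi_l-2^l|$, and define the pulses
$$\Pi_l=\big(\tfrac12-|\xi_l-2^l|\big)_+,\qquad0\le l\le n.$$
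Outside the $2^{n+1}-1$ steps, all pulses vanish. Inside a step, exactly one pulse $\Pi_l$ is positive, and it equals $\operatorname{dist}(\xi,\mathbb Z+\frac12)$. By the mirror symmetry of (3), the field of that step is
$$V_l\prod_{l'>l}\operatorname{sign}(2^{l'}-\xi_{l'}).$$

In a first pass through the folds, compute
$$\hat b=\max\Big\{r16^{-(p-1)},\ \max_{l\ge1}\min\{r16^{-nl},\Pi_l\}\Big\},$$
and then
$$v=\operatorname{clip}(2r\omega-\hat z;\Pi_0)-\operatorname{clip}\big(\operatorname{saw}_{\hat b}(\hat z);\max_{l\ge1}\Pi_l\big).$$
We always have $|v|\le2r$. If $\Pi_l\ge2r$, then $v=rV_l(\hat z/r)$ by homogeneity.

In a second pass, for $l=n,\dots,0$, add $\operatorname{clip}(v;\Pi_l)$ to the output, and then replace $v$ by
$$\operatorname{clip}\big(v;(2^l-\xi_l)_+\big)-\operatorname{clip}\big(v;(\xi_l-2^l)_+\big).$$
Above the active level we have $|\xi_l-2^l|\ge1/2$, so this applies the required signs exactly. Both passes are long routines. ∎

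### B. Proof of Proposition 2

We maintain the bound
$$\Big|\psi/M-\sum_{i\le l}2^{-i}e_i\Big|\le\tfrac34\,2^{-l},$$
which holds for $l=0$. At the center of a level-$l$ square, the previous residual lies in $2^{-l}[-\frac32,\frac32]$. Some $e_l\in\{-1,0,1\}$ reduces its modulus to at most $\frac12 2^{-l}$. On that square the earlier $e_i$ are constant, and $\psi/M$ varies by at most $\frac14 2^{-l}$, so the bound persists. Each element of $\{-1,0,1\}$ is the mean of two signs. ∎

### C. Proof of Proposition 3

Each of the $O(1/\varepsilon)$ numbers $\psi(i\varepsilon,0)/M$ with $|i\varepsilon|\le R+1$ is within $\varepsilon$ of a sum $\sum_{l=1}^m\pm2^{-l}$. Store these signs in $O(\varepsilon^{-1/2})$ base-$16$ words, with $O(\varepsilon^{-1/2})$ consecutive numbers in each.

Given $i=\lfloor s/\varepsilon\rfloor$, select the appropriate word as in Appendix A. Extract its signs one at a time [6] by
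$$d=\operatorname{clip}(32\omega;1),\qquad\omega\leftarrow16\omega-d.$$
Reassemble each stored number in turn, and use a counter to keep the one that is wanted. This takes $O(m\varepsilon^{-1/2})=O(n)$ instructions on $O(1)$ variables.

The result is correct unless the fractional part of $s/\varepsilon$ exceeds $0.99$. That happens for at most one of the inputs $s$, $s+\varepsilon/3$ and $s+2\varepsilon/3$. As in [16], take the median of the three results. Then multiply by $M$ and clip at $M$. ∎

### D. Proof of Proposition 4

We work in the original coordinates. Let $Z\subset\operatorname{int}X$ be a fixed closed square about the chosen point, on which $|y/y_*-1|<0.01$. Let $C_0$ bound the speed of (1) on $X\times U$, and let $a$ be a constant to be chosen below.

In the middle half of $Z$, place squares of radius $2C_0\tau$ that are at least $2a\delta/\tau$ apart. Since $\tau$ and $\delta/\tau$ both have order $\sqrt\delta$, we can place $J$ squares with $J$ of order $1/\delta$. Call their centers $(s_j,y_j)$, and put $s_j'=s_j+y_j\tau$.

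Let $\Psi_0$ be the given $K_0$-Lipschitz admissible controller. Define $\Psi_\sigma$ to equal $\Psi_0$ outside $Z$, and to give the constant acceleration $\sigma_ja\delta/\tau$ on the $j$-th square. These values lie in $U$ because $\bar u\ge\bar u_0$. As in Section VI, $\Psi_0$ is bounded on $X$ in terms of $g,\gamma,X,K_0$. So this partial function is $K_1$-Lipschitz for some $K_1=K_1(g,\gamma,X,K_0)$. Extend it to $\mathbb R^2$ with the same Lipschitz constant, and clip it to $U$.

For small $\delta$, we have $Z\subset X\setminus\operatorname{edge}_\delta(X)$. A trajectory of $\Psi_\sigma$ follows $\Psi_0$ until it meets $Z$. At any later time it is either in $Z$ or has followed $\Psi_0$ since leaving $Z$, so it lies in $X\setminus\operatorname{edge}_\delta(X)$. Hence $\Psi_\sigma$ is admissible. Let $\Theta_\sigma$ give a network that tracks it.

Under $\Psi_\sigma$, the point $(s_j,y_j)$ moves in time $\tau$ to
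$$\big(s_j'+\sigma_ja\delta\tau/2,\ \ y_j+\sigma_ja\delta\big).$$
So at time $\tau$, the abscissa of the network's trajectory is within $2\delta$ of $s_j'$. Since $|\dot s|\ge0.99|y_*|$ in $Z$, it crosses $s=s_j'$ within time $O(\delta)$ of $\tau$, while still inside the $j$-th square. During that time its velocity changes by at most $C_1\delta$, where $C_1$ does not depend on $a$. Taking $a=C_1+2$ gives $\sigma_j(Y_j-y_j)\ge\delta$. Finally, divide by $y_*$, and relabel $\sigma$ as $-\sigma$ if $y_*<0$. ∎
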